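\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ln}[1]{\left\|#1\right\|_{L_2}}
\newcommand{\argmin}{\mathop{\rm argmin}}

\title{The Optimal Rate of Primal-Dual Splitting for Compositely Regularized Optimization in Every Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much is gained by splitting a regularizer $r_2(Fx)$ into products with $F$ and proximal-type steps on $r_2$. Let $r_2$ be $1$-Lipschitz for an arbitrary norm, and let $G$ bound $F$ as a map from Euclidean space into that norm. We attach to the norm a martingale constant $\tau_T\in[1,2\sqrt T]$. We give a stochastic primal-dual method in which the composed term contributes $O(\tau_TGD/T)$ to the error after $T$ iterations on a domain of diameter $D$, and $O(\tau_T^2G^2/(\mu T^2))$ under $\mu$-strong convexity. For every norm and every $T$, both bounds are optimal up to universal constants once the norm is repeated in enough blocks, even among randomized methods with parallel queries. The constant is bounded for $\ell_1$ and group norms and has order $\sqrt{\min\{T,\log k\}}$ for $\ell_\infty^k$. It is therefore equivalent neither to the constant in Nesterov's smoothing nor to the UMD constant. Every rate between $1/T$ and $1/\sqrt T$ occurs. In particular, there is a norm in dimension $O(T^4\log T)$ for which no deterministic splitting method improves on the subgradient method, even with complete knowledge of the regularizer.
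\end{abstract}

\section{Introduction}
This paper concerns the convex problem
\begin{equation}\label{prob}
\min_{x\in\X}\ \Phi(x)=\E_\xi[l(x,\xi)]+r_1(x)+r_2(Fx)
\end{equation}
studied by Lin, Qiao, Zhang, Feng and Zhang \cite{Lin}. The set $\X\subset\R^d$ is convex and compact with diameter at most $D$. The expected loss $l(x)=\E_\xi[l(x,\xi)]$ is smooth, $r_1$ and $r_2$ may be nonsmooth, and $F\in\R^{p\times d}$. The fused Lasso, total variation, and graph-guided and overlapping group penalties all have this form, with $r_2$ a norm.

The last term causes the difficulty, because an explicit proximal mapping for $r_2$ does not give one for $r_2\circ F$. One remedy is to use subgradients. If $r_2\circ F$ is $G$-Lipschitz, this costs $O(GD/\sqrt T)$ after $T$ iterations, whatever $r_2$ is. The other remedy is to \emph{split} the term: multiply by $F$ and $F^\top$, and treat $r_2$ by its own proximal mapping. The \textsf{SPDPEG} method of \cite{Lin} does this. Its design aims to avoid the slow behavior of subgradient steps, but its proved rates have the same order as theirs.

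Accelerated splitting methods lower the cost of the composed term to order $1/T$, with a different constant. In Euclidean geometry, $G$ is replaced by the spectral norm of $F$ times the Euclidean Lipschitz constant of $r_2$. Already for $r_2=\|\cdot\|_1$ this product can be $\sqrt p\,G$. These bounds leave the basic comparison open. \emph{For the same $G$, how much faster is splitting than the subgradient method, and how does the answer depend on the regularizer?}

\textbf{Our contribution:} We answer this question in the oracle model, for every norm and every horizon. The optimal rate is $\Theta(\tau_TGD/T)$, where $\tau_T$ is the best constant in a single martingale inequality (Definition~\ref{def-tau}). The upper bound holds for the full stochastic problem \eqref{prob} and uses five matrix-vector products per iteration. The lower bound holds for randomized methods and any fixed number of parallel queries. We then compute $\tau_T$ for standard norms. Finally, we construct norms of polynomial dimension that realize every rate from $1/T$ to $1/\sqrt T$. Hence no deterministic method attains $\mathrm{polylog}(pd)\,GD/T$ for all norms.

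The method for general norms is optimal in oracle calls, and we do not claim that it runs in polynomial time. For $\ell_1$ and group norms we give a closed-form version.

\textbf{Related work:} One line of work develops $O(1/T)$ methods for bilinear structure. It begins with smoothing and mirror-prox \cite{Nesterov,Nemirovski} and includes the primal-dual method of \cite{CP}, its accelerated stochastic versions \cite{CLO,ZHT}, and recent accelerated splitting \cite{CSR}. These analyses use a strongly convex function on the dual domain, and the Euclidean bounds are tight \cite{OX}. Sherman \cite{Sherman} avoided strong convexity for box-simplex games. When one player's domain is a simplex, sharp matrix-vector complexities have recently been found \cite{KS,KOS}, as have randomized lower bounds \cite{WF}. To our knowledge, matching bounds for an arbitrary norm were not known.

A second line links online learning to the geometry of normed spaces. Martingale type governs mirror descent and the existence of good strongly convex functions \cite{SST}. The UMD property governs regret bounds in terms of empirical Rademacher averages \cite{FRS}. We show that both constants bound $\tau_T$ and that neither is equivalent to it.

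We borrow several tools. The outer loop is Lan's accelerated method \cite{Lan}, with the extrapolation of \cite{CP} and the restarts of \cite{GL}. Defining a potential as a supremum over martingales is Burkholder's method, used algorithmically in \cite{FRS}. Treating a learned part of the matrix implicitly appears in \cite{KOS}. The lower bounds use resisting oracles \cite{NY}, chains whose links alternate between two oracles \cite{WS}, Gaussian masking \cite{SER}, and the idea of James's tree space \cite{James}. The new steps are the constant $\tau_T$, an extra query that makes it sufficient, and the conversion of an arbitrary extremal martingale into a hard instance.

\section{Problem Set-Up and Methods}
We write $|\cdot|$ for the Euclidean norm. The symbol $\|\cdot\|$ denotes a known norm on $\R^p$, and $\|\cdot\|_*$ is its dual. Let $x^*$ solve \eqref{prob}, and put $f=r_2\circ F$.

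\begin{assumption}\label{a1}
The loss $l$ is convex with $L$-Lipschitz gradient on $\X$. Independent samples give unbiased gradients with $\E|\nabla l(x,\xi)-\nabla l(x)|^2\le\sigma^2$. The function $r_1$ is convex and continuous on $\X$, and its proximal mapping over $\X$ is available.
\end{assumption}

\begin{assumption}\label{a2}
The function $r_2$ is convex, $|r_2(z)-r_2(z')|\le\|z-z'\|$ for all $z,z'$, and $\|Fx\|\le G|x|$ for all $x$.
\end{assumption}

When $r_2=\|\cdot\|$, the least admissible $G$ is exactly the Lipschitz constant of $f$. The next assumption is used only where stated.

\begin{assumption}\label{a3}
The loss $l$ is $\mu$-strongly convex on $\X$.
\end{assumption}

A method accesses $F$ through products $Fx$ and $F^\top\lambda$, and it accesses $r_2$ through \emph{resolvent queries}. Such a query is a set $Q\subset\R^p\times\R^p$ that meets the graph of $\partial r$ for every convex $r$ that is $1$-Lipschitz for $\|\cdot\|$. The oracle returns some $(z,\lambda)\in Q$ with $\lambda\in\partial r_2(z)$, together with $r_2(z)$. The method must work whichever valid pair is returned. A \emph{round of width $B$} consists of at most $B$ calls of each of the three kinds, all chosen before their answers are seen.

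\begin{remark}
The set $\{z=v\}$ is a subgradient query, and $\{z+c\lambda=v\}$ is a proximal step. Preconditioned and Bregman proximal steps are also covered. If $r_2$ is known, as when $r_2=\|\cdot\|$, a resolvent query is an internal computation that does not involve $F$.
\end{remark}

For a random vector $z$ and a finite sequence $y=(y_t)$ of random vectors, set
\[
\Ln{z}=(\E\|z\|^2)^{1/2},\qquad W(y)=\max_{|c|\le1}\Ln{\textstyle\sum_tc_ty_t},
\]
where the coefficients $c_t$ are deterministic.

\begin{definition}\label{def-tau}
A \emph{split sequence} of length $T$ is a martingale difference sequence $a_1,b_1,\dots,a_T,b_T$ in $\R^p$ that takes finitely many values. The \emph{splitting constant} $\tau_T$ of the norm is the least number such that
\[
W(b_1,\dots,b_T)\le\tau_T\,W(a_1+b_1,\dots,a_T+b_T)
\]
for every split sequence.
\end{definition}

We always write $y_t=a_t+b_t$. Taking $a=0$ shows that $\tau_T\ge1$, and padding with zeros shows that $\tau_T$ is nondecreasing. Jensen's inequality gives $\Ln{a_t}\le\Ln{y_t}$, so
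\begin{equation}\label{b-bound}
\Ln{b_t}\le2W(y)\qquad\text{and}\qquad\tau_T\le2\sqrt T .
\end{equation}
For a normed space $Y=(\R^k,\|\cdot\|)$, let $Y^m$ denote $\R^{km}$ with the norm $(\sum_{i\le m}\|z_i\|^2)^{1/2}$. Then
\begin{equation}\label{stable}
\tau_T(Y^m)=\tau_T(Y).
\end{equation}
Indeed, $Y$ embeds in $Y^m$. Conversely, selecting a uniformly random block and multiplying it by $\sqrt m$ turns a split sequence in $Y^m$ into one in $Y$ with the same $L_2$ norms.

Algorithm~\ref{alg} is the outer loop of our method. We use the notation
\[
\Theta_t=t(t+1)/2,\qquad s_t=t(x_t-x_{t-1}),\qquad s_0=g_0=0 .
\]

\begin{algorithm}[ht]
\caption{Stochastic Primal-Dual Martingale Splitting}\label{alg}
\begin{algorithmic}
\STATE \textbf{Initialize:} $\bar x_0=x_0\in\X$.
\FOR{$t=1,\dots,T$}
\STATE compute $\lambda_t$ by a dual step and set $g_t=F^\top\lambda_t$;
\STATE $\hat x_t=(\Theta_{t-1}\bar x_{t-1}+tx_{t-1})/\Theta_t$;
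\STATE $x_t=\argmin_{x\in\X}\ t\,r_1(x)+t\ip{\nabla l(\hat x_t,\xi_t)+g_t}{x}+\frac\gamma2|x-x_{t-1}|^2$;
\STATE $\bar x_t=(\Theta_{t-1}\bar x_{t-1}+tx_t)/\Theta_t$;
\ENDFOR
\STATE \textbf{Output:} $\bar x_T$.
\end{algorithmic}
\end{algorithm}

It remains to specify the parameters and the dual step.
\begin{enumerate}
\item \textbf{Parameters:} Given $R^2\ge\E|x_0-x^*|^2$ and a number $A>0$ specified below, put
\begin{equation}\label{params}
\kappa=\frac{TR}{A},\qquad\gamma=4L+\frac{4TA}{R}+\frac{\sigma T^{3/2}}{R},\qquad\nu=\frac1{4\kappa G^2}.
\end{equation}

\item \textbf{Potential:} For a deterministic list $h=(y_1,\dots,y_t)$ and $S\in\R^p$, define
\begin{align*}
\pi(h)^2&=\min\Big\{\sum_j\alpha_j^2:\ \Big\|\sum_jc_jy_j\Big\|^2\le\sum_jc_j^2\alpha_j^2\ \text{ for all }c\Big\},\\
V_t(S;h)&=\sup\ \E\Big[2\Big\|S+\sum_{j=t+1}^Tb_j\Big\|-\nu\,\pi(h,y_{t+1},\dots,y_T)^2\Big].
\end{align*}
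The supremum is over split sequences $(a_j,b_j)_{t<j\le T}$. The function $V_t$ depends on neither $F$ nor $r_2$.

\item \textbf{Dual Step for a General Norm:} The state is $(S_{t-1},h_{t-1})$, starting from $S_0=0$ and the empty list. Choose a vector $\lambda'_t$ such that
\begin{equation}\label{Gamma}
\begin{aligned}
\Gamma_t(a)=\big\{\lambda:\ &V_t(S_{t-1}+y-a;h_{t-1},y)\\
&\le V_{t-1}(S_{t-1};h_{t-1})+\ip{\lambda'_t}{y}+\ip{\lambda}{y-a}\ \text{ for all }y\in\R^p\big\}
\end{aligned}
\end{equation}
is nonempty for every $a\in\R^p$. Let $\Pi_t$ be the orthogonal projection onto
\[
E_t=\mathrm{span}\{g_1,\dots,g_{t-1},F^\top\lambda'_1,\dots,F^\top\lambda'_t\}.
\]
Put $v_t=tx_{t-1}+s_{t-1}+\kappa g_{t-1}$ and $M_t=\kappa(F\Pi_t)(F\Pi_t)^\top$. With one resolvent query, find $(z_t,\lambda_t)$ such that
\begin{equation}\label{query}
\lambda_t\in\partial r_2(z_t)\cap\Gamma_t(a_t),\qquad a_t=tz_t+M_t\lambda_t-Fv_t .
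\end{equation}
Then set
\[
y_t=-\kappa F(I-\Pi_t)g_t,\qquad S_t=S_{t-1}+y_t-a_t,\qquad h_t=(h_{t-1},y_t).
\]
Lemma~\ref{lem-exist} shows that this step is well defined. It needs the five products $F^\top\lambda'_t$, $F(F^\top\lambda'_t)$, $Fv_t$, $F^\top\lambda_t$ and $Fg_t$, and it fits in five rounds of width one. The purpose of the extra query $\lambda'_t$ is to force $\ip{\lambda'_t}{y_t}=0$.

\item \textbf{Dual Step for a Group Norm:} Suppose $r_2(z)=\|z\|=\sum_i|z_i|$ is a sum of Euclidean norms of disjoint blocks. Blocks of size one give $\|\cdot\|_1$. With $0/0=0$, set
\begin{equation}\label{closed}
\lambda_{t,i}=\frac{\Theta_t(F\hat x_t)_i}{\max\{\Theta_t|(F\hat x_t)_i|,\ \rho_{t-1,i}\}},\qquad\rho_{t,i}^2=\sum_{j\le t}|(Fs_j)_i|^2 .
\end{equation}
This is an optimistic form of AdaGrad \cite{DHS,MY}. By linearity, each iteration needs only the products $Fx_{t-1}$ and $F^\top\lambda_t$.
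\end{enumerate}

\section{Main Result}
The results fall into three groups.
\begin{enumerate}
\item For every norm, the composed term costs $O(\tau_TGD/T)$ in the convex case and $O(\tau_T^2G^2/(\mu T^2))$ in the strongly convex case (Theorems~\ref{thm-convex} and \ref{thm-strong}).
\item For every norm, both bounds are optimal when the number of blocks is large (Theorem~\ref{thm-lower}).
\item All rates from $1/T$ to $1/\sqrt T$ occur, and standard norms lie at or near the fast end (Theorems~\ref{thm-known} and \ref{thm-values}).
\end{enumerate}
In the statements below, $C$ denotes a universal constant. We begin with convex objectives.

\begin{theorem}\label{thm-convex}
Under Assumptions~\ref{a1} and \ref{a2}, Algorithm~\ref{alg} with the general dual step, $R=D$ and $A=\frac52\tau_TG$ satisfies
\[
\E\Phi(\bar x_T)-\Phi(x^*)\le\frac{4LD^2}{T^2}+\frac{3\sigma D}{\sqrt T}+\frac{15\,\tau_TGD}{T}.
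\]
\end{theorem}

The first two terms are the optimal ones for $r_2=0$ \cite{NY,Lan}. Restarting gives the strongly convex counterpart.

\begin{theorem}\label{thm-strong}
Let Assumptions~\ref{a1}--\ref{a3} hold, and let $0<\varepsilon\le\mu D^2/4$. A restarted version of Algorithm~\ref{alg} has expected error at most $\varepsilon$ within $T$ iterations whenever
\[
T\ge C\Big(\sqrt{\frac L\mu}\,\log\frac{\mu D^2}{\varepsilon}+\frac{\sigma^2}{\mu\varepsilon}+\frac{\tau_TG}{\sqrt{\mu\varepsilon}}\Big).
\]
\end{theorem}

Since $p$ products reveal $F$, a lower bound must let the dimension grow. By \eqref{stable}, adding blocks does this without changing $\tau_T$.

\begin{theorem}\label{thm-lower}
Fix a finite-dimensional normed space $Y$, integers $T,B\ge1$, and $G,D>0$. For all sufficiently large $m$, the following holds. For every randomized method that uses $T$ rounds of width $B$, there is an instance satisfying Assumption~\ref{a2} in $Y^m$, with $l=r_1=0$ and a known set $\X$ of diameter $D$, on which the error is at least
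\[
\frac{\tau_T(Y)\,GD}{200\,T}
\]
with probability at least $1/2$. If instead $l(x)=\frac\mu2|x|^2$ and $D=\tau_T(Y)G/(50\mu T)$, the same holds with error at least $\tau_T(Y)^2G^2/(20000\,\mu T^2)$.
\end{theorem}

Let $\mathcal E_T(Y)$ be the minimax expected error after $T$ rounds with $l=r_1=0$, maximized over $m$, $d$ and $\X$. Theorem~\ref{thm-lower}, together with Theorem~\ref{thm-convex} for $\lfloor T/5\rfloor$ iterations, gives
\[
\boxed{\ \frac1{400}\cdot\frac{\tau_T(Y)\,GD}{T}\ \le\ \mathcal E_T(Y)\ \le\ 150\cdot\frac{\tau_T(Y)\,GD}{T}\ }
\]
for every $Y$ and $T$. For $T<5$ we use the trivial bound $GD$. The same estimates hold for deterministic and randomized methods and for every fixed width. So neither randomization nor parallel queries improve the rate.

Theorem~\ref{thm-lower} hides $r_2$ behind its oracle and does not bound $m$. In the next theorem the regularizer is the norm itself and the dimension is polynomial.

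\begin{theorem}\label{thm-known}
For every $T\ge2$ and $\beta\in[1,\sqrt T]$ there is a norm on $\R^p$, with $p\le CT^4\log T$ and $\tau_T\le\sqrt2\,\beta$, that has the following property. Let $r_2=\|\cdot\|$ be known, and let $l=r_1=0$ and $d=2T+3$. Every deterministic method that uses $T$ rounds of width one has error at least $\beta GD/(24T)$ for some $F$ satisfying Assumption~\ref{a2}.
\end{theorem}

For $\beta=\sqrt T$ this is the rate of the subgradient method. The last theorem estimates $\tau_T$ for familiar norms. Let $\mathsf U$ and $\mathsf M$ be the UMD constant and the martingale type 2 constant. They are the least numbers such that
\[
\Ln{\textstyle\sum_j\pm w_j}\le\mathsf U\Ln{\textstyle\sum_jw_j},\qquad\Ln{\textstyle\sum_jw_j}^2\le\mathsf M^2\textstyle\sum_j\Ln{w_j}^2
\]
for all martingale difference sequences $(w_j)$ and all deterministic signs.

\begin{theorem}\label{thm-values}
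\begin{enumerate}
\item[(a)] Every norm satisfies $\tau_T\le\min\{\mathsf U,2\mathsf M\}$.
\item[(b)] For $k\ge2$, $\tau_T(\ell_\infty^k)=\Theta\big(\sqrt{\min\{T,\log k\}}\big)$.
\item[(c)] Every group norm satisfies $\tau_T\le11$. If $r_2$ is that norm, the closed-form step \eqref{closed} with $A=5G$ gives Theorems~\ref{thm-convex} and \ref{thm-strong} with $\tau_T$ replaced by $2$.
\end{enumerate}
\end{theorem}

For comparison, $\mathsf M(\ell_1^k)=\sqrt k$, and $\mathsf U$ has order $\log k$ for both $\ell_1^k$ and $\ell_\infty^k$ \cite{HNVW}. Neither classical constant describes the optimal rate.

\section{Proof}
All upper bounds rest on the following lemma, which isolates what the dual step must deliver.

\begin{lemma}\label{lem-outer}
Let Assumption~\ref{a1} hold. Suppose that, along every sample path,
\begin{equation}\label{dual}
\Theta_T\big(f(\bar x_T)-f(x^*)\big)\le\sum_{t=1}^Tt\ip{g_t}{x_t-x^*}+\kappa A^2+\frac1\kappa\sum_{t=1}^T|s_t|^2 .
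\end{equation}
Then, with the parameters \eqref{params},
\[
\E\Phi(\bar x_T)-\Phi(x^*)\le\frac{4LR^2}{T^2}+\frac{3\sigma R}{\sqrt T}+\frac{6AR}{T}.
\]
\end{lemma}

\begin{proof}
We have $\bar x_t-\hat x_t=t(x_t-x_{t-1})/\Theta_t$ and $t^2\le2\Theta_t$. Smoothness and convexity of $l$ therefore give
\[
\Theta_tl(\bar x_t)\le\Theta_{t-1}l(\bar x_{t-1})+t\,l(x^*)+t\ip{\nabla l(\hat x_t)}{x_t-x^*}+L|x_t-x_{t-1}|^2 .
\]
Optimality of $x_t$ gives
\begin{align*}
&t\big(r_1(x_t)-r_1(x^*)\big)+t\ip{\nabla l(\hat x_t,\xi_t)+g_t}{x_t-x^*}\\
&\qquad\le\frac\gamma2\big(|x_{t-1}-x^*|^2-|x_t-x^*|^2-|x_t-x_{t-1}|^2\big).
\end{align*}
For $\delta_t=\nabla l(\hat x_t,\xi_t)-\nabla l(\hat x_t)$, Young's inequality gives
\[
-t\ip{\delta_t}{x_t-x^*}\le-t\ip{\delta_t}{x_{t-1}-x^*}+\frac{t^2|\delta_t|^2}{\gamma}+\frac\gamma4|x_t-x_{t-1}|^2,
\]
and the first term on the right has mean zero. Sum these inequalities over $t$, add \eqref{dual}, and apply Jensen's inequality to $r_1$. The coefficient of $|x_t-x_{t-1}|^2$ is $L+t^2/\kappa-\gamma/4\le0$. Hence
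\[
\Theta_T\big(\E\Phi(\bar x_T)-\Phi(x^*)\big)\le\frac{\gamma R^2}2+\kappa A^2+\frac{\sigma^2T^3}\gamma\le2LR^2+3TAR+\frac32\sigma T^{3/2}R .
\]
Dividing by $\Theta_T\ge T^2/2$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm-convex}}

\begin{lemma}\label{lem-V}
The function $V_t(\cdot\,;h)$ is $2$-Lipschitz for $\|\cdot\|$, and
\begin{equation}\label{V-bounds}
2\|S\|-\nu\pi(h)^2\le V_t(S;h)\le2\|S\|+\tau_T^2/\nu .
\end{equation}
For every split sequence $(a,b)$ of length one,
\begin{equation}\label{DP}
\E\,V_t(S+b;h,a+b)\le V_{t-1}(S;h).
\end{equation}
\end{lemma}

\begin{proof}
The Lipschitz property is clear, and the zero continuation gives the lower bound.

For the upper bound, fix a continuation. At each sample point let $(\alpha_j)_{j>t}$ attain $\pi(y_{t+1},\dots,y_T)$, and put $\bar\alpha_j=(\E\alpha_j^2)^{1/2}$. Then $\|\sum_jc_jy_j\|_{L_2}^2\le\sum_jc_j^2\bar\alpha_j^2$ for all $c$. If $\bar\alpha_j=0$, then $y_j=0$, so $a_j=b_j=0$ and we omit this index. The split sequence $(a_j/\bar\alpha_j,b_j/\bar\alpha_j)$ has $W(y)\le1$. Definition~\ref{def-tau} then gives $\|\sum_jb_j\|_{L_2}\le\tau_T|\bar\alpha|$. Deleting entries of a list does not increase $\pi$. So the expectation defining $V_t$ is at most
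\[
2\|S\|+2\tau_T|\bar\alpha|-\nu|\bar\alpha|^2\le2\|S\|+\tau_T^2/\nu .
\]

For \eqref{DP}, follow each of the finitely many values of $(a,b)$ by a nearly optimal continuation. The result is a split sequence admissible for $V_{t-1}$.
\end{proof}

\begin{lemma}\label{lem-exist}
There is a vector $\lambda'_t$ for which $\Gamma_t(a)\ne\emptyset$ for all $a$. For this choice, and for every matrix $M$, vector $q$ and convex $1$-Lipschitz function $r$, there is a pair $(z,\lambda)$ with
\[
\lambda\in\partial r(z)\cap\Gamma_t(tz+M\lambda-q).
\]
\end{lemma}

\begin{proof}
We use the following fact twice. Suppose $\varphi:\R^p\to\R$ satisfies $\E\varphi(w)\le v$ for every finitely supported $w$ with mean zero. Then $\varphi\le v+\ip{\lambda}{\cdot}$ for some $\lambda$. Indeed, the concave envelope of $\varphi$ is nowhere $-\infty$ and is at most $v$ at $0$. It is therefore finite everywhere and has a supergradient at $0$.

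Write $S=S_{t-1}$, $h=h_{t-1}$ and $v=V_{t-1}(S;h)$. Let
\[
\varphi(a)=\sup_b\ \E\,V_t(S+b;h,a+b),
\]
where $b$ is finitely supported with mean zero. By \eqref{DP}, $\E\varphi(a)\le v$ for every finitely supported mean-zero $a$. In particular $\varphi(a)+\varphi(-a)\le2v$, so $\varphi$ is finite. The fact gives $\lambda'_t$ with $\varphi\le v+\ip{\lambda'_t}{\cdot}$. For fixed $a$, a second application gives $\lambda''$ such that, for all $b\in\R^p$,
\[
V_t(S+b;h,a+b)\le\varphi(a)+\ip{\lambda''}{b}\le v+\ip{\lambda'_t}{a+b}+\ip{\lambda''-\lambda'_t}{b}.
\]
Thus $\lambda''-\lambda'_t\in\Gamma_t(a)$.\footnote{The function $\pi$ is a norm, and nearly optimal continuations have locally bounded $\E\pi^2$, so $V_t$ is continuous. Taking the shortest $\lambda'_t$ with $\varphi\le v+\ip{\lambda'_t}{\cdot}$ therefore makes this choice Borel measurable.}

The sets $\Gamma_t(a)$ are convex. The graph of $\Gamma_t$ is closed because $V_t$ is continuous in $S$. Taking $y=a+e$ with $|e|\le1$ in \eqref{Gamma} and using the lower bound in \eqref{V-bounds} shows that $\Gamma_t$ is bounded on bounded sets.

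Let $P$ be the Euclidean projection onto the dual unit ball, and put $a(z,\lambda)=tz+MP(\lambda)-q$. Suppose $\lambda\in\Gamma_t(a(z,\lambda))$. Insert $y=MP(\lambda)-q$, which lies in a fixed compact set, into \eqref{Gamma}. With \eqref{V-bounds}, this gives
\begin{equation}\label{coercive}
\ip{\lambda}{z}\le C_0-2\|z\|
\end{equation}
for some $C_0\ge0$ independent of $(z,\lambda)$.

Let $\mathcal Z=\{\|z\|\le C_0+1\}$. Let $\mathcal B$ be a closed ball containing $\Gamma_t(a(z,\lambda))$ for all $z\in\mathcal Z$ and all $\lambda$. By Kakutani's theorem, the correspondence
\[
(z,\lambda)\mapsto\argmin_{\mathcal Z}\big(r-\ip{\lambda}{\cdot}\big)\times\Gamma_t(a(z,\lambda))
\]
has a fixed point in $\mathcal Z\times\mathcal B$. At that point $\ip{\lambda}{z}\ge r(z)-r(0)\ge-\|z\|$, so \eqref{coercive} gives $\|z\|\le C_0$. Thus $z$ is interior to $\mathcal Z$, and $\lambda\in\partial r(z)$. It follows that $\|\lambda\|_*\le1$ and $P(\lambda)=\lambda$.
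\end{proof}

We now verify \eqref{dual}. Write $\Delta_t=g_t-g_{t-1}$, and note that $|g_t|\le G$. Define auxiliary points by $tu_t=v_t-\kappa g_t$, and let $\bar u=\sum_ttu_t/\Theta_T$. The definitions give
\begin{equation}\label{identities}
y_t-a_t=t(Fu_t-z_t),\qquad t(x_t-u_t)=s_t-s_{t-1}+\kappa\Delta_t .
\end{equation}

The vector $(I-\Pi_t)g_t$ lies in $E_{t+1}$ and is orthogonal to $E_t$. These vectors are therefore pairwise orthogonal. Since $g_{t-1}\in E_t$, their lengths are at most $|\Delta_t|$. Assumption~\ref{a2} now gives
\[
\pi(h_T)^2\le\kappa^2G^2\sum_t|\Delta_t|^2 .
\]
Since $F^\top\lambda'_t\in E_t$, we also have $\ip{\lambda'_t}{y_t}=0$. So \eqref{Gamma} and \eqref{query} yield
\[
V_t(S_t;h_t)\le V_{t-1}(S_{t-1};h_{t-1})+t\ip{\lambda_t}{Fu_t-z_t}.
\]
Summing, and using \eqref{V-bounds} and the value of $\nu$, we obtain
\[
2\|S_T\|\le\sum_tt\ip{\lambda_t}{Fu_t-z_t}+4\kappa\tau_T^2G^2+\frac\kappa4\sum_t|\Delta_t|^2 .
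\]
Convexity and Lipschitz continuity of $r_2$ give $\Theta_Tf(\bar u)\le\sum_tt\,r_2(z_t)+\|S_T\|$. Also $r_2(z_t)\le f(x^*)+\ip{\lambda_t}{z_t-Fx^*}$. Therefore
\begin{equation}\label{shadow}
\Theta_T\big(f(\bar u)-f(x^*)\big)\le\sum_tt\ip{g_t}{u_t-x^*}+4\kappa\tau_T^2G^2+\frac\kappa4\sum_t|\Delta_t|^2 .
\end{equation}

It remains to replace $u_t$ by $x_t$. By \eqref{identities}, $\Theta_T(\bar x_T-\bar u)=s_T+\kappa g_T$, so
\[
\Theta_T\big(f(\bar x_T)-f(\bar u)\big)\le G|s_T|+\kappa G^2 .
\]
Summation by parts gives
\begin{align*}
\sum_tt\ip{g_t}{u_t-x_t}&=-\ip{g_T}{s_T}+\sum_t\ip{\Delta_t}{s_{t-1}}-\frac\kappa2|g_T|^2-\frac\kappa2\sum_t|\Delta_t|^2\\
&\le G|s_T|+\frac1\kappa\sum_{t<T}|s_t|^2-\frac\kappa4\sum_t|\Delta_t|^2 .
\end{align*}
Add these two estimates to \eqref{shadow} and use $2G|s_T|\le\kappa G^2+|s_T|^2/\kappa$. This proves \eqref{dual} whenever $A^2\ge(4\tau_T^2+2)G^2$, and in particular whenever $A\ge\frac52\tau_TG$. Lemma~\ref{lem-outer} gives the theorem. \qed

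\subsection{Proof of Theorem \ref{thm-strong}}
Put $R_j^2=2^{-j}D^2$. Stage $j\ge1$ starts from the previous output, uses $R=R_{j-1}$ and $A=\frac52\tau_TG$, and runs for
\[
T_j=\Big\lceil\max\Big\{\sqrt{48L/\mu},\ \Big(\frac{36\sigma}{\mu R_{j-1}}\Big)^2,\ \frac{72A}{\mu R_{j-1}}\Big\}\Big\rceil
\]
iterations. Stop at the first $J$ with $\mu R_J^2/2\le\varepsilon$. Then $1\le J\le\log_2(\mu D^2/\varepsilon)$ and $R_{J-1}^2>2\varepsilon/\mu$. Summing the geometric series shows that $\sum_{j\le J}T_j\le T$ if $C$ is large enough.

In particular $\tau_{T_j}\le\tau_T$, so Lemma~\ref{lem-outer} applies in each stage. If the stage starts within mean squared distance $R_{j-1}^2$ of $x^*$, each of the three terms is at most $\mu R_{j-1}^2/12$. The expected error is then at most $\mu R_j^2/2$. By strong convexity, the new mean squared distance is at most $R_j^2$. Induction on $j$ completes the proof. \qed

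\subsection{Proof of Theorem \ref{thm-lower}}
Write $\tau=\tau_T(Y)$ and $n=T+1$. We first turn a nearly extremal split sequence into one whose increments all have the same correlation, up to sign, with a single functional.

\begin{lemma}\label{lem-chain}
There are a split sequence of length $n$ in $Y$, a finitely valued random vector $\lambda^\circ$, and a number $\delta\in[\tau/(4\sqrt{2T}),1]$ such that $W(y)\le1$, $\E\|\lambda^\circ\|_*^2\le1$, and
\[
\E\ip{\lambda^\circ}{b_j}=\delta=-\E\ip{\lambda^\circ}{a_j}\qquad(1\le j\le n).
\]
\end{lemma}

\begin{proof}
Choose a split sequence $(\tilde a,\tilde b)$ of length $T$ with $W(\tilde y)=1$, and a unit vector $c$ with $\|\sum_tc_t\tilde b_t\|_{L_2}\ge\tau/2$. By duality there is a finitely valued $\tilde\lambda$ with $\E\|\tilde\lambda\|_*^2\le1$ and $\E\ip{\tilde\lambda}{\sum_tc_t\tilde b_t}\ge\tau/2$.

Let $J$ be independent and uniform on the $2T$ integers $1-T,\dots,T$. For $1\le j\le n$ put
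\[
(a'_j,b'_j)=\sqrt{2T}\,c_{j-J}\,(\tilde a_{j-J},\tilde b_{j-J}),
\]
where terms with index outside $[1,T]$ are zero. This is a split sequence. For each $j$, the index $j-J$ takes each value in $[1,T]$ with probability $1/(2T)$. Hence
\[
\Ln{\textstyle\sum_j\chi_jy'_j}^2\le\sum_{i=1-T}^{T}\sum_j\chi_j^2c_{j-i}^2=|\chi|^2\qquad(\chi\in\R^n).
\]
For the same reason, $2\delta:=\E\ip{\tilde\lambda}{b'_j}$ and $\theta:=\E\ip{\tilde\lambda}{y'_j}$ do not depend on $j$. They satisfy $2\delta\ge\tau/(2\sqrt{2T})$ and $|\theta|\le1/\sqrt{2T}\le1/\sqrt n$.

To cancel $\theta$, fix $z_0$ and $\lambda_0$ with $\|z_0\|=\|\lambda_0\|_*=\ip{\lambda_0}{z_0}=1$, and let $\varsigma_j$ be independent random signs. Toss a fair coin at the start. On heads use $(a',b',\tilde\lambda)$. On tails use
\[
a_j=\varsigma_jz_0,\qquad b_j=0,\qquad\lambda^\circ=-\theta\Big(\sum_j\varsigma_j\Big)\lambda_0 .
\]
Both branches satisfy the two norm bounds, so the mixture does too. For the mixture, $\E\ip{\lambda^\circ}{y_j}=0$ and $\E\ip{\lambda^\circ}{b_j}=\delta$. Finally, $\delta\le\Ln{a_1}\le1$.
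\end{proof}

\paragraph{The instance.} Replace $b_n$ by zero, so that $y_n=a_n$. By Jensen's inequality, $W(y_1,\dots,y_n)\le1$ still holds. Put $y_0=-a_1$ and $w_j=b_j+a_{j+1}$ for $1\le j\le T$. Then $W(y_0,\dots,y_n)\le\sqrt2$, and
\begin{equation}\label{chain}
\sum_{j=0}^ny_j=\sum_{j=1}^Tw_j,\qquad\E\ip{\lambda^\circ}{y_0}=\delta,\qquad\E\ip{\lambda^\circ}{y_j}=\E\ip{\lambda^\circ}{w_j}=0\quad(1\le j\le T).
\end{equation}

Draw $m$ independent copies of this system. From now on, each of $a_j,b_j,y_j,w_j,\lambda^\circ$ denotes the vector in $\R^p$, $p=m\dim Y$, whose blocks are the $m$ copies divided by $\sqrt m$. Draw independent $e_1,\dots,e_n\sim N(0,I_p/p)$ and a $p\times p$ matrix $Z$ with independent $N(0,1/p)$ entries. Write $x=(\chi_0,x')\in\R\times\R^p$ and define
\begin{align*}
Fx&=\chi_0y_0+\sum_{j=1}^n\ip{e_j}{x'}y_j+\epsilon Zx',\qquad\X=\{\chi_0=n^{-1/2},\ |x'|\le2\},\\
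r^{(t)}(z)&=\max\big\{\ip{\lambda}{z}:\ \|\lambda\|_*\le1,\ |\ip{\lambda}{w_j}|\le\epsilon\text{ for }j\le t\big\},\qquad r_2=r^{(T)} .
\end{align*}
Each $r^{(t)}$ is convex and $1$-Lipschitz. Let $C_Y$ satisfy $\|z\|\le C_Y|z|$ on $Y$, and hence on $Y^m$. Put $\delta_0=\delta/\sqrt n\ge\tau/(8T)$. Fix $\epsilon>0$, independent of $m$, with $(6C_Y+\sqrt n)\epsilon\le\delta_0/20$.

In round $t$, the resolvent oracle first selects an answer $(z,\lambda)$ for $r^{(t)}$, by a rule that depends only on $r^{(t)}$ and the query. If $|\ip{\lambda}{w_j}|\le\epsilon$ for all $j\le T$, then
\[
\ip{\lambda}{z}\le r_2(z)\le r^{(t)}(z)=\ip{\lambda}{z}.
\]
In that case the answer is valid for $r_2$ and the oracle returns it. Otherwise it returns any valid answer.

\begin{lemma}\label{lem-hidden}
Consider any sequence of methods, one for each $m$, that use $T$ rounds of width $B$ and output $(n^{-1/2},x'_{\rm out})\in\X$. Then $\ip{e_n}{x'_{\rm out}}\to0$ in probability as $m\to\infty$.
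\end{lemma}

\begin{proof}
Give $y_0$ to the method. Its products then reduce to products with $H_n+\epsilon Z$ and its transpose, where $H_t=\sum_{j=1}^ty_je_j^\top$. List the at most $3BT$ calls one at a time. By Gram--Schmidt, we may assume that the right queries are orthonormal and that the left queries are orthonormal.

For a right query $q$, let $P$ project onto the earlier left queries. The component of the answer in the range of $P$ is already known, so we record only the rest. Condition on the seed, the $m$ copies, the $e_j$ and all earlier answers. The part of $Z$ orthogonal to the earlier queries on both sides is still Gaussian with its original variance. This follows by induction from rotation invariance. So the recorded answer has conditional law
\begin{equation}\label{gauss}
N\big((I-P)H_nq,\ \tfrac{\epsilon^2}{p}(I-P)\big).
\end{equation}
The same holds for left queries, with $H_n^\top$ in place of $H_n$.

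Compare this with a \emph{truncated experiment}. In round $t$, it generates answers from \eqref{gauss} with $H_t$ in place of $H_n$, using fresh Gaussian noise. It always returns the selected resolvent answer for $r^{(t)}$. Let $\mathcal G_t$ be generated by the seed, all the fresh noise, $e_1,\dots,e_t$, and $a_1,b_1,\dots,a_t,b_t,a_{t+1}$. By induction, the queries of round $t$ in this experiment are $\mathcal G_{t-1}$-measurable, and their answers are $\mathcal G_t$-measurable.

If $q$ is $\mathcal G_t$-measurable and $|q|\le1$, then
\begin{equation}\label{overlap}
\E\ip{q}{e_j}^2+\E\ip{q}{w_j}^2=O(1/m)\quad(j>t),\qquad\E\ip{q}{y_j}^2=O(1/m)\quad(j>t+1),
\end{equation}
where we set $w_n=0$. For $e_j$ this follows from independence. For $w_j$ and $y_j$, the blocks are conditionally independent with mean zero and have length $O(m^{-1/2})$.

Apply \eqref{overlap} to round $t$ of the truncated experiment. For a right query $q$, the standardized shift
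\[
\zeta=\sqrt p\,|(H_n-H_t)q|/\epsilon
\]
is bounded in probability, and likewise for a left query. A resolvent answer has $|\lambda|\le C_Y$. It therefore satisfies $|\ip{\lambda}{w_j}|\le\epsilon$ for all $j$ with probability tending to one.

Let $\mathbb P_i$ and $\mathbb Q_i$ be the joint laws of the seed, the copies, the $e_j$ and the first $i$ answers in the true and truncated experiments. We claim that $\mathbb P_i$ is contiguous to $\mathbb Q_i$: events whose $\mathbb Q_i$-probability tends to zero also have $\mathbb P_i$-probability tending to zero. This holds for $i=0$. Assume it for $i$. Then convergence to zero in probability, and boundedness in probability, both pass from $\mathbb Q_i$ to $\mathbb P_i$.

Take events $\mathcal A_m$ with $\mathbb Q_{i+1}(\mathcal A_m)\to0$. Let $\psi_m$ be their conditional probability under the truncated rule for call $i+1$. Then $\psi_m\to0$ in probability under $\mathbb Q_i$, and hence under $\mathbb P_i$. If call $i+1$ is a product, the Gaussian likelihood ratio has second moment at most $e^{\zeta^2}$. By Cauchy--Schwarz, the true conditional probability is at most $(\psi_me^{\zeta^2})^{1/2}$, which tends to zero in $\mathbb P_i$-probability. If the call is a resolvent query, the two rules agree outside an event of vanishing $\mathbb P_i$-probability. In both cases $\mathbb P_{i+1}(\mathcal A_m)\to0$, and the claim follows.

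In the truncated experiment the output is $\mathcal G_T$-measurable, so \eqref{overlap} gives $\ip{e_n}{x'_{\rm out}}\to0$ in probability. The number of calls does not depend on $m$. Contiguity therefore gives the same conclusion in the true experiment.
\end{proof}

We can now prove the theorem. All $o(1)$ terms below are in probability as $m\to\infty$. The empirical frequencies of the finitely many sample points converge to their probabilities. The Gram matrix of the $e_j$ converges to the identity, and the spectral norm of $Z$ is at most $3$ with probability tending to one. Hence, with probability tending to one:
\begin{itemize}
\item $\|Fx\|\le(\sqrt2+o(1)+3C_Y\epsilon)|x|\le2|x|$ for all $x$;
\item the point $x^\circ=n^{-1/2}(1,\sum_je_j)$ lies in $\X$;
\item by \eqref{chain}, $\lambda^\circ/2$ is feasible in the definition of $r_2$.
\end{itemize}
The first identity in \eqref{chain} gives
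\[
r_2(Fx^\circ)\le T\epsilon/\sqrt n+6C_Y\epsilon+o(1)\le\delta_0/20+o(1).
\]
The other identities and Lemma~\ref{lem-hidden} give
\[
r_2(Fx_{\rm out})\ge\delta_0/2-6C_Y\epsilon-o(1)\ge\delta_0/2-\delta_0/20-o(1).
\]
So, with probability tending to one, the instance is valid for $G=2$ and $D=4$, and the error is at least $\delta_0/3\ge\tau/(24T)$.

The sequence of methods was arbitrary, so this convergence is uniform over methods. For large $m$, averaging yields a valid instance on which the error bound holds with probability at least $1/2$. Since $r_2$ is homogeneous, scaling $F$ and $\X$ gives error $\tau GD/(192T)$ for general $G$ and $D$.

Adding $\frac\mu2|x|^2$ reveals nothing to the method, and this function varies by at most $\mu D^2/8$ on $\X$. The error is then at least $\tau GD/(200T)-\mu D^2/8$. The stated value of $D$ gives the second claim. \qed

\subsection{Proof of Theorem \ref{thm-known}}
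Let $n=T+1$, $\eta=n^{-3/2}/4$ and $p=\lceil C_1n^4\log n\rceil$, where $C_1$ is a large universal constant.

\begin{lemma}\label{lem-tree}
There are unit vectors $v_u\in\R^p$, indexed by the words $u$ of lengths $1,\dots,n$ over $\{1,\dots,p\}$, with two properties. The $p$ children of each word of length less than $n$ form an orthonormal basis. Distinct words satisfy $|\ip{v_u}{v_{u'}}|\le\eta$.
\end{lemma}

\begin{proof}
Choose the bases independently from Haar measure. Two distinct vectors are then either orthogonal or independent and uniform on the sphere. In the second case their inner product exceeds $\eta$ in absolute value with probability at most $2e^{-p\eta^2/2}$. There are at most $2p^{2n}$ pairs, and $4p^{2n}e^{-p/(32n^3)}<1$ when $C_1$ is large.
\end{proof}

For a word $\omega$ of length $n$, let $\Lambda_\omega=\sum_{t\le n}v_{\omega_{\le t}}$. Then $|\Lambda_\omega|^2\le n+n^2\eta\le2n$. Define
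\[
\|z\|=\max\Big\{|z|,\ \frac{\beta}{\sqrt n}\max_\omega|\ip{\Lambda_\omega}{z}|\Big\},
\]
so that $|z|\le\|z\|\le\sqrt2\beta|z|$. The Euclidean norm has $\tau_T=1$, by orthogonality of martingale differences. Hence this norm has $\tau_T\le\sqrt2\beta$.

Write $x=(\chi_0,x')\in\R\times\R^{2n}$ and take $\X=\{\chi_0=n^{-1/2},\ |x'|\le1\}$. We construct a word $\omega$, vectors $w_1,\dots,w_n$, and orthonormal $e_1,\dots,e_n\in\R^{2n}$. With $w_{n+1}=0$ and $\chi_t=\ip{e_t}{x'}$, the matrix will be
\[
Fx=-\chi_0w_1+\sum_{t=1}^n\chi_t(w_t-w_{t+1})=\sum_{t=1}^nc_tw_t,\qquad c_t=\chi_t-\chi_{t-1}.
\]

Start with $\omega_1=1$ and $w_1=v_{\omega_1}$. After receiving the queries of round $t$, choose $e_t$ orthogonal to $e_1,\dots,e_{t-1}$ and to the $x'$-parts of all right queries so far. Let $P$ project onto the left queries so far. Its rank is at most $n$, so some child of $\omega_{\le t}$ satisfies $|Pv_{\omega_{\le t+1}}|^2\le n/p\le\eta^2$. Choose that child and set $w_{t+1}=(I-P)v_{\omega_{\le t+1}}$.

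All later $e_j$ and $w_j$ will be orthogonal to the present queries. The answers of round $t$ are therefore already determined and agree with the final $F$. At the end, choose $e_n$ orthogonal to the earlier $e_j$, to all right queries and to the output. These are at most $2n-1$ constraints.

We have $|w_t-v_{\omega_{\le t}}|\le\eta$ for all $t$. The Gram matrix of the vectors $v_{\omega_{\le t}}$ is within $n\eta\le1/4$ of the identity in spectral norm. It follows that
\begin{equation}\label{euclid}
|c|/2\le|Fx|\le3|c|/2 .
\end{equation}
Let $\omega'$ be a word of length $n$ whose longest common prefix with $\omega$ has length $j$. Then $\ip{\Lambda_{\omega'}}{w_t}$ differs from $\mathbf 1\{t\le j\}$ by at most $n\eta+\sqrt{2n}\,\eta\le1/(2\sqrt n)$. Hence
\begin{equation}\label{branch}
\big|\ip{\Lambda_{\omega'}}{Fx}-(\chi_j-\chi_0)\big|\le|c|/2 .
\end{equation}
Since $|c|\le2|x|$ and $\beta\le\sqrt n$, these two estimates give $\|Fx\|\le3|x|$.

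The feasible point $x'=n^{-1/2}\sum_te_t$ has $Fx=0$. The output has $\chi_n=0$. At the output, \eqref{branch} with $\omega'=\omega$, followed by \eqref{euclid}, gives
\[
\|Fx\|\ge\frac\beta{\sqrt n}\Big(\frac1{\sqrt n}-\frac{|c|}2\Big)\ge\frac\beta n-\|Fx\| .
\]
The error is thus at least $\beta/(2n)\ge\beta/(4T)$, with $G=3$ and $D=2$. Scaling completes the proof. \qed

\subsection{Proof of Theorem \ref{thm-values}}
For (a), the sum $\sum_tc_tb_t$ is the average of $\sum_tc_t(a_t+b_t)$ and $\sum_tc_t(-a_t+b_t)$. This gives $\tau_T\le\mathsf U$. The bound $\tau_T\le2\mathsf M$ follows from \eqref{b-bound}.

For (b), take $q=\max\{2,\log k\}$. The $\ell_q$ norm is within a factor $e$ of the $\ell_\infty$ norm, and it has $\mathsf M\le\sqrt{q-1}$ \cite{Pinelis}. With (a) and \eqref{b-bound}, this gives the upper bound.

For the lower bound we may assume $k\ge4$. Let $n=\min\{T,\lfloor\log_4k\rfloor\}$, and index $4^n$ coordinates by $u\in\{\pm1\}^{2n}$. For independent random signs $\omega_j$, define martingale differences
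\[
w_j(u)=u_j\omega_j\,\mathbf 1\{u_{<j}=\omega_{<j}\},\qquad a_t=w_{2t-1},\qquad b_t=-w_{2t}.
\]
As $j$ increases, $w_j(u)$ equals $1$ before the first disagreement of $u$ and $\omega$, $-1$ at it, and $0$ afterwards. So for each $u$ at most one $y_t(u)$ is nonzero, and $W(y)\le2$. On the other hand $b_t(\omega)=-1$ for all $t$, so $W(b)\ge\sqrt n$.

Part (c) uses a standard regret bound for optimistic AdaGrad, which we prove in the form needed.

\begin{lemma}\label{lem-ada}
Let $\|\cdot\|$ be a group norm and let $a_t,b_t$ be deterministic vectors. Put $S_t=\sum_{j\le t}b_j$, $\rho_{t,i}^2=\sum_{j\le t}|y_{j,i}|^2$, and
\[
\lambda_{t,i}=\frac{(S_{t-1}-a_t)_i}{\max\{|(S_{t-1}-a_t)_i|,\ \rho_{t-1,i}\}} .
\]
Then $\|\lambda_t\|_*\le1$ and, for independent random signs $\varsigma_t$,
\[
\|S_T\|\le\sum_t\ip{\lambda_t}{b_t}+5\sqrt3\ \E_\varsigma\Big\|\sum_t\varsigma_ty_t\Big\| .
\]
\end{lemma}

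\begin{proof}
Both sides add over blocks, so consider a single block. Let
\[
U_\rho(S)=\max_{|\lambda|\le1}\Big\{\ip{\lambda}{S}+\frac\rho2(1-|\lambda|^2)\Big\}\ge|S| .
\]
This function is convex, $1$-Lipschitz and, for $\rho>0$, $1/\rho$-smooth. The vector $\lambda_t$ is a subgradient of $U_{\rho_{t-1}}$ at $S_{t-1}-a_t$. Compare that point first with $S_{t-1}$ and then with $S_t=S_{t-1}-a_t+y_t$. This gives
\[
U_{\rho_{t-1}}(S_t)\le U_{\rho_{t-1}}(S_{t-1})+\ip{\lambda_t}{b_t}+\frac{|y_t|^2}{\max\{2\rho_{t-1},|y_t|/2\}} .
\]
The denominator is at least $2\rho_t/\sqrt{17}$, so the last term is at most $\sqrt{17}(\rho_t-\rho_{t-1})$. Also $U_{\rho_t}\le U_{\rho_{t-1}}+(\rho_t-\rho_{t-1})/2$. Summing gives $|S_T|\le\sum_t\ip{\lambda_t}{b_t}+5\rho_T$.

Finally, $|\sum_t\varsigma_ty_t|$ has second moment $\rho_T^2$ and fourth moment at most $3\rho_T^4$. By H\"older's inequality its mean is at least $\rho_T/\sqrt3$.
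\end{proof}

Take a split sequence with $W(y)\le1$ and a unit vector $c$. Apply the lemma pathwise to $(c_ta_t,c_tb_t)$. The terms $\ip{\lambda_t}{c_tb_t}$ are scalar martingale differences. By \eqref{b-bound}, their sum has $L_2$ norm at most $2$. The last term in the lemma has $L_2$ norm at most $5\sqrt3$. Hence $\tau_T\le2+5\sqrt3\le11$.

For the algorithm, apply the lemma with $a_t=-tFx_{t-1}$ and $b_t=tFx_t$. Then $y_t=Fs_t$, $\|S_T\|=\Theta_Tf(\bar x_T)$, and $\lambda_t$ is given by \eqref{closed}. We have $\ip{g_t}{x^*}\le f(x^*)$, and
\[
5\sqrt3\ \E_\varsigma\Big\|F\sum_t\varsigma_ts_t\Big\|\le5\sqrt3\,G\Big(\sum_t|s_t|^2\Big)^{1/2}\le25\kappa G^2+\frac1\kappa\sum_t|s_t|^2 .
\]
So \eqref{dual} holds with $A=5G$. Lemma~\ref{lem-outer} and the restart argument now apply. \qed

\section{Examples}
We apply the results to the two tasks of \cite{Lin} and to two other penalties.

\textbf{Fused logistic regression.} Here $r_1$ is a multiple of $\|\cdot\|_1$, $r_2=\|\cdot\|_1$, and $F$ is a scaled difference matrix. The closed-form method has error $O(LD^2/T^2+\sigma D/\sqrt T+GD/T)$, where $G=\max_{|x|\le1}\|Fx\|_1$. This bounds the objective \eqref{prob} at a feasible point, so there is no separate constraint violation. Once $T\ge G^2/\sigma^2$, the composed term is at most a constant multiple of the sampling term.

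\textbf{Graph-guided logistic regression.} Absorbing the ridge term into $l$ gives Assumption~\ref{a3}. The graph penalty then contributes $O(G^2/(\mu T^2))$. The Euclidean analysis replaces $G^2$ by $p$ times the squared spectral norm of $F$. That quantity is never smaller, and for general $F$ it can be $p$ times larger.

\textbf{Block maxima.} Consider the norm $(\sum_{i\le m}\|z_i\|_\infty^2)^{1/2}$ with blocks of size $k$. For $T\ge\log k$ and large $m$, the optimal rate under Assumption~\ref{a2} is $\Theta(\sqrt{\log k}\,GD/T)$. So the logarithm produced by smoothing cannot be removed. A single block behaves differently, since ball-simplex games admit a faster rate \cite{KOS}.

\textbf{Nuclear norm.} For $k\times k$ matrices, $\mathsf U=O(\log^2k)$ \cite{FRS}. Theorems~\ref{thm-convex} and \ref{thm-values} give $O(\log^2k\cdot GD/T)$, whereas the Euclidean analysis can lose a factor $\sqrt k$.

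\section{Conclusions}
The gain from splitting the composed term in \eqref{prob} is governed by one constant of the norm. In the oracle model with many blocks, the optimal rate is $\Theta(\tau_TGD/T)$ for convex objectives and $\Theta(\tau_T^2G^2/(\mu T^2))$ for strongly convex ones. For the penalties that motivated \cite{Lin}, a closed-form method attains $O(GD/T)$ with the true Lipschitz constant. For some other norms of polynomial dimension, no deterministic method improves on subgradients.

Three questions remain. First, the lower bound for an arbitrary norm treats $r_2$ as an oracle, and we do not know the optimal rate for every fully known regularizer. Second, the norms of Theorem~\ref{thm-known} are random, and we do not know whether one can be chosen with a polynomial-time proximal mapping. Third, the upper bound uses orthogonal projections in $x$, so a non-Euclidean primal geometry would need a different argument.

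\end{document}
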